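# Feature counts for stable approximation of symmetric functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximations $\phi(\sum_i g(\mathbf x_i))$ of Lipschitz symmetric functions of $N$ points in $[0,1]^d$, where the Lipschitz constants of $g$ and $\phi$ must stay bounded as the error $\epsilon$ tends to zero. Fix $N\ge5$, $d$, and a sufficiently large bound. We prove that in the maximum norm the optimal number of features has order $\log^2(1/\epsilon)/\log\log(1/\epsilon)$, and that no monotone norm gives a smaller order. The lower bound holds for one explicit function, even if the features are adapted to it. When arbitrary norms are allowed, $\log^{3/2-o(1)}(1/\epsilon)$ features are still necessary. For a suitable norm and small $\epsilon$, $O_d(N\log^2(N/\epsilon))$ features suffice with Lipschitz constants that depend only on $d$.

## 1. Introduction

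We study how many features are needed to approximate a symmetric function in a stable way. Let $\Omega=[0,1]^d$. A function $f:\Omega^N\to\mathbb R$ is **symmetric** if its value at $X=(\mathbf x_1,\ldots,\mathbf x_N)$ does not depend on the order of the particles. We write $|\cdot|$ for the Euclidean norm and set
$$
W(X,X')=\min_{\sigma\in S(N)}\sum_{i=1}^N|\mathbf x_i-\mathbf x'_{\sigma(i)}|.
$$
Let $\mathcal F$ be the class of functions with $|f(X)-f(X')|\le W(X,X')$. It contains every symmetric $C^1$ function with $|\nabla_{\mathbf x_i}f|\le1$ for all $i$. A potential energy with bounded forces is a typical example.

The standard ansatz for such functions is
$$
f(X)\approx\phi(\Phi(X)),\qquad \Phi(X)=\sum_{i=1}^Ng(\mathbf x_i), \tag{1.1}
$$
with $g:\Omega\to\mathbb R^M$ and $\phi:\mathbb R^M\to\mathbb R$. Given a norm $\|\cdot\|$ on $\mathbb R^M$, we call $(g,\phi)$ a **$\kappa$-stable $\epsilon$-approximation** of $f$ if
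$$
\operatorname{Lip}(g)\le1,\qquad \operatorname{Lip}(\phi)\le\kappa,\qquad \sup_X|f(X)-\phi(\Phi(X))|\le\epsilon .
$$
The first condition only fixes the scale. The second limits the amplification of errors in the pooled features. A norm is **monotone** if $\|y\|\le\|y'\|$ whenever $|y_m|\le|y'_m|$ for all $m$. All weighted and mixed $\ell_p$ norms are monotone.

The ansatz (1.1) was proposed by Zaheer et al. [17]. Han, Li, Lin, Lu, Zhang and Zhang [8] gave an explicit error bound in every dimension. For $\|\nabla f\|_2\le1$ and small $\epsilon$, they use at most $2^N(Nd)^{Nd/2}\epsilon^{-Nd}/N!$ features. They also point out that the much shorter representation by power sums, available for $d=1$, may have a badly behaved outer function $\phi$.

If only continuity is required, $M$ need not depend on $\epsilon$. It is known that $2Nd+1$ features suffice [1, 6], and lower bounds in that setting appear in [15, 16]. Parameter counts for ReLU realizations are given in [14]. These results do not provide uniform stability. In fact, Amir et al. [1] showed that $\Phi$ is never bi-Lipschitz if $N\ge2$ and $g$ has a point of differentiability. Davidson and Dym [5] studied Hölder stability in expectation for particular random features. In sparse recovery for the earth mover distance, logarithmically many measurements per point suffice [10], but that guarantee does not bound the Lipschitz constant of the decoder. To our knowledge, the rate at which $M$ must grow under a stability constraint has not been determined.

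In this paper we determine the rate for the best monotone norm, and we bound it from both sides for arbitrary norms. All our lower bounds use the same target. Let $k=\lfloor N/5\rfloor$, let $A\subset\Omega^N$ consist of the configurations that contain $k$ disjoint triples of coincident particles, and put
$$
f_*(X)=\min_{X'\in A}W(X,X').
$$
Clearly $f_*\in\mathcal F$. Throughout, $\log$ has base 2, the constants $c,c_0>0$ are absolute, and $C$ depends only on $d$. The values of $c$ and $C$ may change between occurrences.

**Theorem 1.1 (Monotone norms).** *Let $d\ge1$, $N\ge5$ and $0<\epsilon\le c_0N^{1-2/d}$, and set $L=\log(N/\epsilon)$.*

*(a) There is a map $g:\Omega\to\mathbb R^M$ with*
$$
M\le C\,\frac{NL^2}{\log L}
$$
*such that every $f\in\mathcal F$ has a $CN^2$-stable $\epsilon$-approximation $(g,\phi)$ in the maximum norm.*

*(b) For every $\kappa\ge1$ and every monotone norm, a $\kappa$-stable $\epsilon$-approximation of $f_*$ must have*
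$$
M\ge c\,\frac{NL^2}{\kappa^2\log L}.
$$

**Theorem 1.2 (Arbitrary norms).** *Let $d,N,\epsilon,L$ be as in Theorem 1.1.*

*(a) There are $M\le CNL^2$, a norm on $\mathbb R^M$, and a map $g:\Omega\to\mathbb R^M$ such that every $f\in\mathcal F$ has a $C$-stable $\epsilon$-approximation $(g,\phi)$.*

*(b) For every $\kappa\ge1$ and every norm, a $\kappa$-stable $\epsilon$-approximation of $f_*$ must satisfy*
$$
M\log(2\kappa)\ge cNL\qquad\text{and}\qquad M\log^{3/2}(2\kappa M)\ge c\,\frac{NL^{3/2}}{\kappa}.
$$

For fixed $N\ge5$, $d$ and $\kappa\ge CN^2$, the two parts of Theorem 1.1 match. Thus the feature count of order $\epsilon^{-Nd}$ in [8] can be reduced to
$$
\Theta\!\left(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\right),
$$
and no further if stability in a monotone norm is required.

We remark that the nonsmoothness of $f_*$ is inessential. Extend $f_*$ to $(\mathbb R^d)^N$ by the same formula and convolve it with a narrow Gaussian. This gives a smooth $f_\epsilon\in\mathcal F$ within $\epsilon$ of $f_*$, and $f_\epsilon/\sqrt N$ has gradient of Euclidean norm at most one. A $\kappa$-stable $\epsilon$-approximation of $f_\epsilon/\sqrt N$ yields a $\sqrt N\kappa$-stable $(\sqrt N+1)\epsilon$-approximation of $f_*$. For fixed $N$, the same worst-case orders therefore hold for the class considered in [8].

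The two parts of Theorem 1.1 are proved in Sections 2 and 3, and Theorem 1.2 is proved in Section 4. Section 5 discusses the implications and the remaining gaps.

## 2. Stable approximation of symmetric functions

In this section we prove Theorem 1.1(a). We detect differences between configurations by hat functions at all dyadic scales, and then let hats with disjoint supports share features. Multiscale descriptions of transport distances are classical [11]. Random signs and unshared labels are familiar devices from sketching [3, 4].

**Reduction to a lattice.** Let $\mathbb L_j=2^{-j}\mathbb Z^d\cap\Omega$. Suppose that $\operatorname{Lip}(g)\le1$ and
$$
W(Z,Z')\le\kappa\|\Phi(Z)-\Phi(Z')\|\qquad\text{for all }Z,Z'\in\mathbb L_J^N. \tag{2.1}
$$
For $f\in\mathcal F$ define
$$
\phi(y)=\min_{Z\in\mathbb L_J^N}\bigl(f(Z)+\kappa\|y-\Phi(Z)\|\bigr). \tag{2.2}
$$
This function is $\kappa$-Lipschitz, and (2.1) gives $\phi(\Phi(Z))=f(Z)$ on the lattice. Rounding a general $X$ to the lattice shows that the error is at most $(1+\kappa)N\sqrt d\,2^{-J}$.

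Both of our constructions establish (2.1) for every $J\ge2$, with some $\kappa\le CN^2$ independent of $J$. We then take $J=\lceil\log((1+\kappa)N\sqrt d/\epsilon)\rceil$. The assumption on $\epsilon$ gives $L\ge(2/d)\log N$, so $L\le J\le CL$.

**A sparse test function.** For $0\le j\le J$ and $\mathbf q\in\mathbb L_j$, define
$$
\psi_{j,\mathbf q}(\mathbf x)=2^{-j}\prod_{\nu=1}^d\bigl(1-2^j|x_\nu-q_\nu|\bigr)_+ .
$$
We abbreviate $(j,\mathbf q)$ to $\alpha$ and call $j$ its level. Each $\psi_\alpha$ is $\sqrt d$-Lipschitz. We claim that for all $Z,Z'\in\mathbb L_J^N$ there is $v=\sum_\alpha a_\alpha\psi_\alpha$ with
$$
\sum_{i=1}^N\bigl(v(\mathbf z_i)-v(\mathbf z_i')\bigr)=W(Z,Z'),\qquad |a|_\infty\le C,\qquad |a|_1\le CN,\qquad \operatorname{Lip}(v)\le C. \tag{2.3}
$$

Let $P$ be the set of at most $2N$ points that occur in $Z$ or $Z'$. By Kantorovich–Rubinstein duality, some 1-Lipschitz function $F$ on $P$ satisfies the equality in (2.3). After subtracting a constant, $|F|\le\sqrt d$. We extend $F$ by a Whitney-type construction. Until (2.3) is proved, distances and diameters refer to the maximum norm on $\mathbb R^d$, in which $F$ is $\sqrt d$-Lipschitz.

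Let $\pi\mathbf q$ be a point of $P$ nearest to $\mathbf q$. Call $\mathbf q\in\mathbb L_j$ *active at level $j$* if its distance to $P$ is at most $2\cdot2^{-j}$. All nodes of level zero are active. Starting from $v_{-1}=0$, set
$$
v_j=v_{j-1}+\sum_{\mathbf q\in\mathbb L_j}a_{j,\mathbf q}\psi_{j,\mathbf q},\qquad
a_{j,\mathbf q}=\begin{cases}2^j\bigl(F(\pi\mathbf q)-v_{j-1}(\mathbf q)\bigr)&\text{if $\mathbf q$ is active at level $j$},\\0&\text{otherwise.}\end{cases}
$$
Then $v_j$ is multilinear on each cell of level $j$ and equals $F(\pi\mathbf q)$ at the active nodes of that level. In particular, $v=v_J$ agrees with $F$ on $P$.

The $2^d$ coefficients of level zero are bounded by $\sqrt d$. Let $\mathbf q$ be active at level $j\ge1$, and take a cell of level $j-1$ containing it. Every vertex $\mathbf q'$ of this cell is active at level $j-1$, and $\pi\mathbf q'$ lies within $6\cdot2^{-j}$ of $\mathbf q$. Since $v_{j-1}(\mathbf q)$ is a convex combination of the values $F(\pi\mathbf q')$,
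$$
|a_{j,\mathbf q}|\le\sqrt d\,2^j\delta_{j,\mathbf q},\qquad
\delta_{j,\mathbf q}:=\operatorname{diam}\{\mathbf p\in P:|\mathbf p-\mathbf q|_\infty\le6\cdot2^{-j}\}\le12\cdot2^{-j}. \tag{2.4}
$$
Hence $|a|_\infty\le12\sqrt d$.

To bound $|a|_1$, we use a charging argument of the kind used for net trees [9]. List $P$ as $\mathbf p_1,\mathbf p_2,\ldots$, where each $\mathbf p_l$ with $l\ge2$ is a point farthest from the set of its predecessors, at distance $r_l$. The $r_l$ are nonincreasing. For $t>0$, every point of $P$ is within $t$ of the set $P_t=\{\mathbf p_1\}\cup\{\mathbf p_l:r_l>t\}$.

Suppose $\delta=\delta_{j,\mathbf q}>0$. Take two points realizing this diameter, and replace each by a point of $P_{\delta/3}$ within distance $\delta/3$. The new points are distinct and at most $5\delta/3$ apart. The later one in the list, say $\mathbf p_l$, therefore satisfies
$$
\delta/3<r_l\le20\cdot2^{-j},\qquad |\mathbf p_l-\mathbf q|_\infty\le10\cdot2^{-j}.
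$$
Charge $|a_{j,\mathbf q}|$ to $\mathbf p_l$. By (2.4), this charge is at most $3\sqrt d\,2^jr_l$. A given point is charged at most $21^d$ times per level, and only at levels with $2^jr_l\le20$. Summing the geometric series gives $|a|_1\le CN$.

Finally, let $\mathbf x$ be interior to a cell of level $J$. Let $j\le J$ be the last level at which all vertices of the cell containing $\mathbf x$ are active. The values of $v_j$ at these vertices differ by at most $5\sqrt d\,2^{-j}$, so $|\nabla v_j(\mathbf x)|\le5d$. If $j<J$, the presence of an inactive vertex at level $j+1$ implies $\operatorname{dist}(\mathbf x,P)>2^{-j-1}$. An active hat of level $l$ is supported within $3\cdot2^{-l}$ of $P$, so it vanishes near $\mathbf x$ when $l\ge j+3$. Levels $j+1$ and $j+2$ contribute at most $2^{d+1}$ terms, each with gradient at most $12d$. Thus $\operatorname{Lip}(v)\le C$, which completes the proof of (2.3).

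**Sharing features between scales.** Set
$$
s=\left\lceil\frac{12NdJ}{\log J}\right\rceil,\qquad M=4^{d+2}Js.
$$
Say that $\alpha$ and $\beta$ *overlap* if $\psi_\alpha\psi_\beta\not\equiv0$. List the indices in order of nondecreasing level. Each overlaps at most $4^d(J+1)$ earlier indices.

For each $\alpha$ in turn, draw a set $\Gamma_\alpha$ of $s$ labels from $\{1,\ldots,M\}$, one label at a time. Each draw is uniform among the labels not yet given to $\alpha$ or to an earlier overlapping index. At least $M/2$ labels are always available. With independent uniform signs $\xi_{\alpha,m}$, also independent of the draws, put
$$
g_m=d^{-1/2}\sum_{\alpha:\,m\in\Gamma_\alpha}\xi_{\alpha,m}\psi_\alpha .
$$
At most one term is nonzero on any open cell of level $J$. Hence $\operatorname{Lip}(g)\le1$ in the maximum norm, for every outcome.

Fix $Z,Z'\in\mathbb L_J^N$ with $W(Z,Z')>0$, and write
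$$
u_\alpha=\sum_{i=1}^N\bigl(\psi_\alpha(\mathbf z_i)-\psi_\alpha(\mathbf z'_i)\bigr),\qquad
S_m=\sum_{\alpha:\,m\in\Gamma_\alpha}\xi_{\alpha,m}u_\alpha,\qquad t=\frac{|u|_\infty}{4N}.
$$
Then $\Phi(Z)-\Phi(Z')=d^{-1/2}S$. By (2.3),
$$
W(Z,Z')=\langle a,u\rangle\le CN^2t. \tag{2.5}
$$
Each $S_m$ has at most $2N$ nonzero terms, because indices with a common label do not overlap. We will show that
$$
\mathbb P(|S|_\infty<t)\le2J^{-s/2}. \tag{2.6}
$$

Let $b=\lceil\log J\rceil+1$, and note that $b^2\le10\sqrt J$. Let $B$ be the set of indices with $|u_\alpha|\ge t$. If there are more than $b$ of them, keep only $b$ with the largest values of $|u_\alpha|$. Call a draw for a member of $B$ a *repeat* if its label has already been given to a member of $B$. Given all earlier draws, a repeat has probability at most $2sb/M$. The probability of at least $s$ repeats is therefore at most
$$
\binom{sb}{s}\left(\frac{2sb}{M}\right)^s\le\left(\frac{2eb^2}{64J}\right)^s\le J^{-s/2}.
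$$

Now fix draws with fewer than $s$ repeats. There are two cases.

If $|B|<b$, then $B$ contains every index with $|u_\alpha|\ge t$. An index attaining $|u|_\infty$ has a label $m$ that belongs to no other member of $B$. For this label, $|S_m|\ge|u|_\infty-2Nt\ge t$, whatever the signs are.

If $|B|=b$, the members of $B$ carry at least $s(b-1)$ distinct labels. For each such label $m$, reversing one particular sign changes $S_m$ by at least $2t$. Thus $|S_m|<t$ has probability at most $1/2$. Different labels use independent signs, so $|S|_\infty<t$ has probability at most $2^{-s(b-1)}\le J^{-s}$.

This establishes (2.6). There are at most $2^{4NdJ}$ pairs $(Z,Z')$, whereas $J^{-s/2}\le2^{-6NdJ}$. Some outcome therefore has $|S|_\infty\ge t$ for all pairs. By (2.5), it satisfies (2.1) with $\kappa=CN^2$. Since $M\le CNJ^2/\log J$, Theorem 1.1(a) follows.

## 3. A symmetric function that requires many features

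We now prove Theorem 1.1(b). As in [1, 5], we compare two coincident particles with a slightly separated pair, which isolates a second difference of $g$. We first show that the second differences at each fine scale must take many separated values. We then bound how often this can happen, using the standard martingale of difference quotients of a Lipschitz map (see [13]).

**The martingale.** Let $(g,\phi)$ be a $\kappa$-stable $\epsilon$-approximation of $f_*$. The norm is arbitrary for now. Put
$$
\rho=\frac1{2\lceil N^{1/d}\rceil},\qquad J=\lfloor L/4\rfloor,\qquad H=\frac{kJ}{4},\qquad\eta=\frac1{16\kappa}.
$$
We have $k\rho\ge N^{1-1/d}/36$ and $N^{1-1/d}/\epsilon\ge c_0^{-1/2}2^{L/2}$. For sufficiently small $c_0$, it follows that
$$
8\epsilon\le k\rho\,4^{-J},\qquad J\ge80,\qquad H\ge\max\{20,cNL\}. \tag{3.1}
$$

The domain $\Omega$ contains $N$ cubes of side $\rho$ at mutual distance at least $\rho$. In the first $k$ cubes, choose segments $I_{1,0},\ldots,I_{k,0}$ of length $\rho$ parallel to the first coordinate vector $\mathbf e$. Let $I_{l,i+1}$ be the right or left half of $I_{l,i}$, according as an independent uniform sign $\xi_{l,i}$ is $+1$ or $-1$.

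Let $G_i\in\mathbb R^M$ be the average over $l$ of the difference quotient of $g$ between the endpoints of $I_{l,i}$. If $\mathbf x_l$ is the midpoint of $I_{l,i}$ and $h=\rho2^{-i-1}$, then
$$
D_i:=G_{i+1}-G_i=\frac1{2hk}\sum_{l=1}^k\xi_{l,i}\bigl(g(\mathbf x_l+h\mathbf e)-2g(\mathbf x_l)+g(\mathbf x_l-h\mathbf e)\bigr). \tag{3.2}
$$
Thus $(G_i)$ is a martingale with $\|G_i\|\le1$ and $\|D_i\|\le1$. We claim that
$$
\mathbb P(\|D_i-y\|\le\eta)\le2^{-H}\qquad\text{for all }y\in\mathbb R^M\text{ and }J\le i<2J. \tag{3.3}
$$

Condition on $\xi_{1,i},\ldots,\xi_{k,i}$. The midpoints remain independent, and each is uniform on $2^i$ points with spacing $2h$. Suppose that two choices $(\mathbf x_l)$ and $(\mathbf x_l')$ give values $D,D'$ of (3.2) within $\eta$ of $y$. Let $q$ be the number of indices with $\mathbf x_l\ne\mathbf x'_l$.

Set $(\mathbf a_l,\mathbf b_l)=(\mathbf x_l,\mathbf x'_l)$ if $\xi_{l,i}=1$, and reverse the pair otherwise. Form two configurations by placing five particles in the $l$th cube:
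$$
\begin{aligned}
X&:\quad \mathbf a_l-h\mathbf e,\ \ \mathbf a_l,\ \ \mathbf a_l+h\mathbf e,\ \ \mathbf b_l,\ \ \mathbf b_l,\\
X'&:\quad \mathbf a_l,\ \ \mathbf a_l,\ \ \mathbf a_l,\ \ \mathbf b_l-h\mathbf e,\ \ \mathbf b_l+h\mathbf e.
\end{aligned}
$$
Put each of the remaining $N-5k$ particles in its own unused cube, at the same position in $X$ and $X'$. Then
$$
\Phi(X)-\Phi(X')=2hk(D-D'),\qquad f_*(X')=0.
$$

A triple of particles of $X$ with diameter less than $h$ must lie in a single cube, and that cube must have $\mathbf a_l=\mathbf b_l$. No cube contains two disjoint triples. Among any $k$ disjoint triples, at least $q$ therefore have diameter at least $h$. Moving a triple to one point costs at least its diameter, so $f_*(X)\ge qh$. Using stability and (3.1), we obtain
$$
qh\le2\epsilon+4\kappa hk\eta\le hk/2.
$$

Consequently, once one choice of midpoints in the event is fixed, every other choice in the event agrees with it in at least $k/2$ places. The conditional probability is at most $2^k2^{-ik/2}\le2^{-H}$, which proves (3.3).

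**Monotone norms.** Assume now that the norm is monotone. We use Lozanovskii's normalization [12], whose proof is short. Let $\lambda$ maximize $\prod_m\lambda_m$ among the nonnegative vectors in the unit ball. All its entries are positive. If $\|y\|\le1$, differentiation along the segment from $\lambda$ to $(|y_m|)_m$ gives $\sum_m|y_m|/\lambda_m\le M$. After rescaling the coordinates so that $\lambda=(1,\ldots,1)$, we have
$$
M^{-1}|y|_1\le\|y\|\le|y|_\infty. \tag{3.4}
$$

The function $\Psi(t)=|t|-\ln(1+|t|)$ satisfies $0\le\Psi(t)\le|t|$ and $\Psi''(t)=(1+|t|)^{-2}$. Hence
$$
\Psi(a+b)-\Psi(a)-\Psi'(a)b\ge\frac{b^2}{2(1+|a|+|b|)^2}. \tag{3.5}
$$
Put $\theta=\eta/2$. Say that coordinate $m$ *jumps* at step $i$ if
$$
|D_{i,m}|>\theta(1+|G_{i,m}|).
$$
For $a=G_{i,m}$ and $b=D_{i,m}$, a jump makes the right side of (3.5) at least $\theta^2/8$.

Sum (3.5) over $m$ and $0\le i<2J$, and take expectations. The linear terms vanish by the martingale property. The remaining terms telescope to at most $\mathbb E|G_{2J}|_1\le M$. The expected total number of jumps is therefore at most $8M/\theta^2$. By averaging and Markov's inequality, there is a step $J\le i<2J$ at which, with probability at least $1/2$, at most
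$$
r=\frac{16M}{\theta^2J}
$$
coordinates jump.

On this event define $n\in\mathbb Z^M$ as follows. At a jump, $n_m$ is $D_{i,m}/\theta$ rounded toward zero. At every other coordinate, $n_m=0$. In both cases $|D_{i,m}-\theta n_m|\le\theta(1+|G_{i,m}|)$. Monotonicity and (3.4) give
$$
\|D_i-\theta n\|\le2\theta=\eta,\qquad |n|_1\le M/\theta .
$$
We count the possible vectors $n$ by choosing their supports, signs and magnitudes. With $x=\sqrt{2/\theta}\,M/J$, which satisfies $2x\le r$, their number is at most
$$
\sum_{0\le l\le r}\binom Ml2^l\binom{\lfloor M/\theta\rfloor}{l}
\le J^{2r}\sum_{l\ge0}\left(\frac{x^l}{l!}\right)^2\le J^{2r}e^{2x}\le(eJ^2)^r.
$$
Applying (3.3) to the balls centered at the points $\theta n$ yields $1/2\le(eJ^2)^r2^{-H}$. Therefore
$$
M\ge\frac{\theta^2J(H-1)}{16\log(eJ^2)}\ge c\,\frac{NL^2}{\kappa^2\log L},
$$
and the proof of Theorem 1.1 is complete.

## 4. Stable approximation, revisited

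We now allow arbitrary norms and prove Theorem 1.2. Below, $\gamma$ and $\gamma'$ are independent standard Gaussian vectors, independent of everything else. We use three known results, in which $C_1\ge1$ is an absolute constant.

1. *The low $M^*$ estimate* of Pajor and Tomczak-Jaegermann [2, Chapter 7]. Let $K=-K\subset\mathbb R^n$ be compact and convex, and let $M\ge1$. There is a subspace $S$ of dimension at most $M$ such that $|b|\le C_1M^{-1/2}\,\mathbb E\max_{y\in K}\langle\gamma,y\rangle$ for all $b\in K\cap S^\perp$.

2. *The $\ell$-position* of Figiel, Tomczak-Jaegermann and Pisier [2, Chapter 6]. For any norm on $\mathbb R^M$, one can choose linear coordinates in which $\mathbb E\|\gamma\|\le1$ and $\mathbb E\max_{\|y\|\le1}\langle\gamma,y\rangle\le C_1M\log(2M)$.

3. *The I-MMSE identity* [7]. For a bounded random vector $V$ and $\tau>0$, the mutual information in nats satisfies
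$$
I(V;V+\tau\gamma)=\frac12\int_0^{\tau^{-2}}\mathbb E\bigl|V-\mathbb E[V\mid V+\lambda^{-1/2}\gamma]\bigr|^2\,d\lambda. \tag{4.1}
$$

**The construction.** We use the notation of Section 2. Write $Ta=\sum_\alpha a_\alpha\psi_\alpha$, and consider the seminorm $p(a)=\operatorname{Lip}(Ta)$. Since $Ta$ is multilinear on cells of level $J$, $p(a)$ is at most $\sqrt d$ times the largest absolute slope of $Ta$ along an edge of $\mathbb L_J$.

For $a=\gamma$, each such slope is a centered Gaussian variable of variance at most $2^d(J+1)$. There are at most $d(2^J+1)^d$ edges, so $\mathbb E\,p(\gamma)\le CJ$. Apply the low $M^*$ estimate to the convex set $K$ whose support function is $p$. By the Hahn–Banach theorem,
$$
\inf_{a'\in S}p(a-a')=\max_{b\in K\cap S^\perp}\langle a,b\rangle\le\frac{CJ}{\sqrt M}|a|.
$$
The coefficients in (2.3) satisfy $|a|^2\le|a|_1|a|_\infty\le CN$. Take $M=\lceil CNJ^2\rceil$ with a sufficiently large constant. Then for every test function $v$ in (2.3) there is $v'\in T(S)$ with $\operatorname{Lip}(v-v')\le1/2$. It follows that
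$$
\operatorname{Lip}(v')\le C,\qquad\sum_{i=1}^N\bigl(v'(\mathbf z_i)-v'(\mathbf z'_i)\bigr)\ge\tfrac12W(Z,Z'). \tag{4.2}
$$

Equip $E=\{v'-v'(\mathbf 0):v'\in T(S)\}$ with the Lipschitz norm. Its dual $E^*$ has dimension at most $M$ and will be the feature space. Let $g(\mathbf x)\in E^*$ be evaluation at $\mathbf x$. Then $\operatorname{Lip}(g)\le1$, and (4.2) gives (2.1) with $\kappa=C$. Theorem 1.2(a) follows.

**The lower bounds.** We return to the martingale and the parameters of Section 3. Recall that (3.3) holds for every norm. The unit ball $B$ contains all values of $D_i$ and can be covered by $(1+2/\eta)^M$ balls of radius $\eta$. Hence $M\log(1+32\kappa)\ge H$, which gives the first inequality of Theorem 1.2(b).

For the second inequality, put the norm in $\ell$-position, and let $w=C_1M\log(2M)$ and $\tau=\eta/2$. We will estimate $I(D_i;D_i+\tau\gamma')$ from both sides.

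Under their joint law, $D_i$ and $D_i+\tau\gamma'$ are within $\eta$ of each other with probability at least $1/2$. Under the product of their laws, this probability is at most $2^{-H}$ by (3.3). The data processing inequality for relative entropy gives
$$
I(D_i;D_i+\tau\gamma')\ge(H/2-1)\ln2,\qquad J\le i<2J. \tag{4.3}
$$

For an upper bound, fix $\sigma>0$ and put $Y_i=G_i+\sigma\gamma$, with the same $\gamma$ for all $i$. Let $\Pi$ be the Euclidean projection onto $B$. It satisfies
$$
|\Pi y-\Pi y'|^2\le\langle y-y',\Pi y-\Pi y'\rangle. \tag{4.4}
$$
Taking $y=Y_i$ and $y'=G_i$ gives $\mathbb E|\Pi Y_i-G_i|^2\le\sigma w$. This estimate holds at every noise level, so (4.1) and data processing imply
$$
I(D_i;Y_i)\le I(G_i;Y_i)\le\frac12\int_0^{\sigma^{-2}}w\lambda^{-1/2}\,d\lambda=\frac w\sigma. \tag{4.5}
$$
Next, for $t>0$ let $\gamma''=(\sigma\gamma+t\gamma')/\sqrt{\sigma^2+t^2}$. Since $\mathbb E[\gamma'\mid\gamma'']=t\gamma''/\sqrt{\sigma^2+t^2}$, inequality (4.4) also gives
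$$
\mathbb E|\Pi(Y_{i+1}+t\gamma')-\Pi Y_{i+1}|^2
\le\frac{t^2}{\sqrt{\sigma^2+t^2}}\,\mathbb E\langle\gamma'',\Pi(Y_{i+1}+t\gamma')\rangle\le\frac{t^2w}{\sigma}. \tag{4.6}
$$

In place of the potential in (3.5), we use $U(y)=\frac12|y-\Pi y|^2$. It is convex, and its gradient $y-\Pi y$ is 1-Lipschitz. Therefore
$$
U(y')-U(y)-\langle\nabla U(y),y'-y\rangle\ge\tfrac12|\nabla U(y')-\nabla U(y)|^2. \tag{4.7}
$$
Because $G_i\in B$, we have
$$
\tfrac12\sigma^2|\gamma|^2+\sigma\langle\gamma,G_i-\Pi Y_i\rangle\le U(Y_i)\le\tfrac12\sigma^2|\gamma|^2.
$$
Hence $\mathbb E\,U(Y_{2J})-\mathbb E\,U(Y_0)\le\sigma w$. Given $\gamma$, the sequence $(Y_i)$ is a martingale. Summing (4.7) along it, we find a step $J\le i<2J$ with
$$
\mathbb E|D_i-(\Pi Y_{i+1}-\Pi Y_i)|^2\le\frac{2\sigma w}{J}. \tag{4.8}
$$

Fix this step. From the observations $Y_i$ and $D_i+t\gamma'$, estimate $D_i$ by $\Pi(Y_i+D_i+t\gamma')-\Pi Y_i$. By (4.6) and (4.8), the mean square error is at most
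$$
\frac{4\sigma w}{J}+\frac{2t^2w}{\sigma}.
$$
The estimator zero has mean square error at most $4w^2$, since $w\ge\sqrt{2/\pi}\,|y|$ for every $y\in B$.

Apply (4.1) conditionally on $Y_i$, using the estimator zero for $\lambda\le w^{-2}$ and the first estimator otherwise. Together with the chain rule and (4.5), this yields
$$
I(D_i;D_i+\tau\gamma')\le\frac w\sigma+2+\frac{2\sigma w}{J\tau^2}+\frac{2w}{\sigma}\ln\frac w\tau .
$$
Choose $\sigma=\tau\sqrt{J\ln(ew/\tau)}$. Comparison with (4.3) gives
$$
(H/2-1)\ln2\le2+\frac{4w\sqrt{\ln(ew/\tau)}}{\tau\sqrt J}.
$$
By (3.1) and the definitions of $w$ and $\tau$, this implies $M\log^{3/2}(2\kappa M)\ge cNL^{3/2}/\kappa$. The proof of Theorem 1.2 is complete.

## 5. Practical implications and discussion

In the construction of Section 2, every feature has slope at most one. An error of $\epsilon/(CN^2)$ in each pooled feature changes the output by at most $\epsilon$. For fixed $N$, the precision needed after pooling is thus proportional to the target accuracy.

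A fixed number of features cannot have this property. For fixed $M$, Theorem 1.2(b) gives
$$
\kappa\ge\tfrac12(N/\epsilon)^{cN/M}
$$
for the single target $f_*$, in every norm and for every choice of $g$. In particular, $f_*$ has no exact representation (1.1) with finite $M$ and Lipschitz $g$ and $\phi$. The poor behavior of the outer function that Han et al. [8] noted for power sums therefore occurs for every fixed finite family of Lipschitz features.

Our upper bounds concern the number of features and the Lipschitz constants. They do not make the whole approximation cheap: the minimum in (2.2) runs over all lattice configurations, so $\phi$ is still subject to the curse of dimensionality.

Several questions remain. Theorem 1.1 is sharp in $\epsilon$, but we have not determined the joint dependence on $N$ and $\kappa$, and our lower bounds do not cover $N\le4$. For arbitrary norms, we place the exponent of $\log(1/\epsilon)$ only between $3/2$ and $2$. It would also be interesting to find a corresponding rate for anti-symmetric approximations, where stability has to be imposed on the equivariant maps as well as on the symmetric factors.
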